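\documentclass[12pt,a4paper]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}[section]
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\acs}{\xrightarrow{\textnormal{a.c.s.}}}
\newcommand{\ii}{\mathrm{i}}

\begin{document}
\title{An Elementary Proof that ADMM Preserves\\ Generalized Locally Toeplitz Structure}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Pougkakiotis, Pearson, Leveque and Gondzio showed that the normal equations of the Alternating Direction Method of Multipliers (ADMM) inherit the Generalized Locally Toeplitz (GLT) structure of the problem data, and determined their spectral distribution. We prove this theorem, with the same hypotheses and any number of levels, directly from the definition of a GLT sequence. The proof rests on one criterion: a bounded matrix-sequence has GLT symbol $\kappa$ exactly when windowed Fourier vectors are approximate eigenvectors, with eigenvalues given by $\kappa$. These vectors are the same for all sequences, so products and inverses take a line or two each, and the spectral distribution follows by averaging. No theorem on Toeplitz or GLT sequences is assumed. The same argument describes the spectrum under block Schur complement preconditioning.
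\end{abstract}

\section{Introduction}

Optimization problems constrained by fractional differential equations lead to large dense linear systems, which are tractable only if their structure is exploited. For many discretizations this structure is captured by Generalized Locally Toeplitz (GLT) sequences, which go back to Tilli \cite{Tilli} and Serra-Capizzano \cite{Serra}. Box constraints complicate matters, since the optimization method may destroy the structure. The main theorem of Pougkakiotis, Pearson, Leveque and Gondzio \cite[Theorem 3.1]{PPLG} says that the Alternating Direction Method of Multipliers (ADMM) does not. Its normal equations matrices form a GLT sequence, whose symbol describes their eigenvalues and those of their inverses.

The proof in \cite{PPLG} is brief because it quotes the GLT calculus: GLT sequences form a $*$-algebra, they may be pseudo-inverted when the symbol is nonzero almost everywhere, and Hermitian ones are distributed as their symbols. These results carry all of the difficulty. They are established in the monographs \cite{GS1,GS2} (see \cite{Garoni} for a recent survey), on top of the Szeg\H{o}-type theorem for $L^1$ generating functions, theorems transferring distributions to limits of approximating classes, the theory of sparsely unbounded and sparsely vanishing sequences, and estimates for products of Toeplitz matrices.

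The work closest to ours is the normal form of Barbarino and Garoni \cite{BG}. There, one block Fourier transform, with blocks of order about $\sqrt n$, is shown to diagonalize every unilevel GLT sequence asymptotically. This explains the calculus, but is itself derived from the existing theory, including its approximation, completeness and distribution theorems. Our other ingredients also have precedents. Wave packets serve as approximate eigenvectors of banded variable-coefficient Toeplitz matrices in Trefethen and Chapman \cite{TC}. Computing traces by averaging over such vectors is the coherent state method of Berezin \cite{Berezin}, and the passage from a small residual to continuous functions of an operator is used, for instance, in \cite[Theorem 2.6]{ACM}. Frobenius norms of GLT sequences are related to $L^2$ norms of symbols in \cite{KS}.

In this paper, we show that for bounded sequences the approximate eigenvector property is \emph{equivalent} to the GLT property, and use this in place of the whole chain of results above. We never compute a product of Toeplitz matrices, compare the eigenvalues of two matrices, or construct a normal form. Beyond basic linear algebra and integration, we need only the triangle inequality for the trace norm, the density of trigonometric polynomials in $L^1$ and $L^2$, and the a.e.\ continuity of Riemann-integrable functions.

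Section \ref{sec:background} collects the definitions. Section \ref{sec:main} contains the entire proof of the main theorem. In Section \ref{sec:prec} we apply the argument to the block preconditioner of \cite{PPLG}, and Section \ref{sec:concl} concludes.

\section{Notation and Background}\label{sec:background}

Bold letters denote $d$-tuples, on which all operations and inequalities act componentwise, and $N(\bm n)=n_1\cdots n_d$. We fix $\bm n=\bm n(n)\in\mathbb N^d$ with $\min_r n_r\to\infty$ as $n\to\infty$. In a matrix-sequence $\{A_n\}_n$, the matrix $A_n$ has order $N=N(\bm n)$ and is indexed by $\bm 1\le\bm j\le\bm n$. The Euclidean and spectral norms are written $\|\cdot\|$, and the Frobenius norm $\|\cdot\|_F$. A sequence is \emph{bounded} if $\sup_n\|A_n\|<\infty$.

Symbols are measurable complex functions of $(\bm x,\bm\theta)\in[0,1]^d\times[-\pi,\pi]^d$. The sign $\int$ always denotes the \emph{mean value} over this set, and $(v\otimes f)(\bm x,\bm\theta)=v(\bm x)f(\bm\theta)$. We write $\{A_n\}_n\sim_\lambda\kappa$ if
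\[
\frac1N\sum_{j=1}^N F(\lambda_j(A_n))\to\int F(\kappa)\qquad\text{for all }F\in C_c(\mathbb C).
\]

\begin{definition}
A matrix of order $N$ is $\epsilon$-small if it equals $R+Z$ with $\rank R\le\epsilon N$ and $\|Z\|\le\epsilon$. The sequences $\{B_{n,m}\}_n$ form an approximating class of sequences for $\{A_n\}_n$, written $\{B_{n,m}\}_n\acs\{A_n\}_n$, if there are numbers $\epsilon_m\to0$ such that, for each $m$, the matrix $A_n-B_{n,m}$ is $\epsilon_m$-small for all large $n$.
\end{definition}

\noindent As usual, smallness is checked by collecting in $R$ the terms of the singular value decomposition with $\sigma_j>\epsilon$. For $\epsilon>0$ and $p\in\{1,2\}$, this gives
\begin{equation}\label{eq:svd}
\frac1N\sum_j\sigma_j(E)^p\le\epsilon^{p+1}\quad\Longrightarrow\quad E\text{ is $\epsilon$-small}.
\end{equation}

Let $v$ be Riemann-integrable (hence bounded) on $[0,1]^d$, and let $f\in L^1([-\pi,\pi]^d)$ have Fourier coefficients $f_{\bm k}=\int f(\bm\theta)e^{-\ii\langle\bm k,\bm\theta\rangle}$. The diagonal sampling and Toeplitz matrices are $\Delta_{\bm n}(v)=\diag_{\bm j}v(\bm j/\bm n)$ and $T_{\bm n}(f)=[f_{\bm i-\bm j}]$. Given $\bm m\in\mathbb N^d$, put $\bm q=\lfloor\bm n/\bm m\rfloor$ and consider the disjoint boxes
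\[
\mathcal B_{\bm h}=\{\bm j:\ (\bm h-\bm 1)\bm q+\bm 1\le\bm j\le\bm h\bm q\},\qquad \bm 1\le\bm h\le\bm m .
\]
The locally Toeplitz operator $LT_{\bm n}^{\bm m}(v,f)$ is the matrix whose principal submatrix on each $\mathcal B_{\bm h}$ is $v(\bm h/\bm m)T_{\bm q}(f)$, and whose other entries vanish. This is the operator of \cite{GS2,PPLG}, with the recursion over levels written out.

\begin{definition}\label{def:glt}
We write $\{A_n\}_n\sim_{LT}v\otimes f$ if $\{LT_{\bm n}^{\bm m}(v,f)\}_n\acs\{A_n\}_n$ as $\min_r m_r\to\infty$. We write $\{A_n\}_n\sim_{GLT}\kappa$ if, for each $s\in\mathbb N$, there are finitely many sequences $\{A_n^{(i,s)}\}_n\sim_{LT}v_{i,s}\otimes f_{i,s}$ such that, as $s\to\infty$,
\[
\sum_i v_{i,s}\otimes f_{i,s}\to\kappa\ \text{ in measure},\qquad \Big\{\sum_iA_n^{(i,s)}\Big\}_n\acs\{A_n\}_n .
\]
\end{definition}

\section{Structure Preservation through Wave Packets}\label{sec:main}

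The discretized problems studied in \cite{PPLG} are
\[
\min_{y,u}\ \tfrac12(y-\bar y)^*J_{1,n}(y-\bar y)+\tfrac12u^*J_{2,n}u\quad\text{s.t.}\quad D_ny+u=g,\ \ y_a\le y\le y_b,\ \ u_a\le u\le u_b,
\]
under the following hypothesis.

\begin{assumption}\label{ass}
The matrices $J_{1,n}$ and $J_{2,n}$ are Hermitian positive semi-definite, and $\|D_n\|,\|J_{1,n}\|,\|J_{2,n}\|\le C$ for all $n$. Moreover, $\{D_n\}_n\sim_{GLT}\kappa$, $\{J_{1,n}\}_n\sim_{GLT}\xi_1$ and $\{J_{2,n}\}_n\sim_{GLT}\xi_2$, where $\xi_1,\xi_2\ge0$.
\end{assumption}

\noindent With a fixed penalty parameter $\delta>0$ and step-length $\rho>0$, every ADMM iteration solves a system with the matrix
\begin{equation}\label{eq:S}
S_n=\rho\Big(J_{1,n}+\frac1\delta I\Big)+D_n^*\Big(\Big(\rho J_{2,n}+\frac\rho\delta I\Big)^{-1}+\frac\delta\rho I\Big)^{-1}D_n .
\end{equation}
A common eigenvector of $D_n$, $D_n^*$, $J_{1,n}$ and $J_{2,n}$ would be an eigenvector of $S_n$. We show that there are enough approximate common eigenvectors to argue in this way.

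\subsection{Approximate eigenvectors}

Let $\bm\ell=\lfloor\sqrt{\bm n}\rfloor$. The \emph{window} $Q_n(\bm x)$ consists of the indices $\lceil\bm n\bm x\rceil+\bm j$ with $\bm 0\le\bm j\le\bm\ell-\bm 1$, reduced modulo $\bm n$ to the range $\bm 1,\dots,\bm n$. The \emph{wave packet} $\psi_n=\psi_n(\bm x,\bm\theta)$ is the unit vector with entries
\[
(\psi_n)_{\bm j}=\begin{cases}N(\bm\ell)^{-1/2}e^{-\ii\langle\bm j,\bm\theta\rangle},&\bm j\in Q_n(\bm x),\\ 0,&\text{otherwise}.\end{cases}
\]
Averaging over $\bm\theta$ removes the off-diagonal entries of $\psi_n\psi_n^*$, and each index lies in the window for a set of $\bm x$ of measure $N(\bm\ell)/N$. Thus $\int\psi_n\psi_n^*=I/N$, and every matrix $A$ of order $N$ satisfies
\begin{equation}\label{eq:frame}
\frac1N\tr A=\int\psi_n^*A\psi_n,\qquad \frac1N\|A\|_F^2=\int\|A\psi_n\|^2 .
\end{equation}

\begin{definition}
We write $A_n\approx\kappa$ if $\{A_n\}_n$ is bounded and the residual $\|(A_n-\kappa)\psi_n\|$, as a function of $(\bm x,\bm\theta)$, tends to $0$ in measure.
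\end{definition}

\noindent If $A_n\approx\kappa$, then $\psi_n^*A_n\psi_n\to\kappa$ and $\|A_n\psi_n\|\to|\kappa|$ in measure. Hence $|\kappa|\le\sup_n\|A_n\|$ a.e., and $\kappa\in[a,b]$ a.e.\ if the $A_n$ are Hermitian with spectra in $[a,b]$. By bounded convergence the residual tends to $0$ in $L^2$, and \eqref{eq:frame} gives
\begin{equation}\label{eq:limits}
\frac1N\tr A_n\to\int\kappa,\qquad\frac1N\|A_n\|_F^2\to\int|\kappa|^2 .
\end{equation}

\begin{lemma}\label{lem:rules}
Let $A_n\approx\kappa$ and $B_n\approx\xi$.
\begin{enumerate}
\item $\alpha A_n+\beta B_n\approx\alpha\kappa+\beta\xi$ for all $\alpha,\beta\in\mathbb C$, $A_nB_n\approx\kappa\xi$, and $A_n^*\approx\bar\kappa$.
\item If the $A_n$ are Hermitian with spectra in $[a,b]$, then $F(A_n)\approx F(\kappa)$ for every continuous $F:[a,b]\to\mathbb C$, and $\{A_n\}_n\sim_\lambda\kappa$.
\item If $B_{n,m}\approx\kappa_m$ for each $m$, and $\kappa_m\to\kappa$ in $L^2$, then $\{B_{n,m}\}_n\acs\{A_n\}_n$.
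\end{enumerate}
\end{lemma}

\begin{proof}
(1) Linearity is clear, and $(A_nB_n-\kappa\xi)\psi_n=A_n(B_n-\xi)\psi_n+\xi(A_n-\kappa)\psi_n$. For the adjoint, expanding the squares gives
\[
\|(A_n^*-\bar\kappa)\psi_n\|^2-\|(A_n-\kappa)\psi_n\|^2=\|A_n^*\psi_n\|^2-\|A_n\psi_n\|^2 .
\]
The right-hand side has mean zero by \eqref{eq:frame}, so the two residuals have the same $L^2$ norm.

(2) Given $\epsilon>0$, uniform continuity provides $L$ with $|F(s)-F(t)|^2\le\epsilon+L|s-t|^2$ for $s,t\in[a,b]$. Expanding $\psi_n$ in an orthonormal eigenbasis of $A_n$, we get
\[
\|(F(A_n)-F(\kappa))\psi_n\|^2\le\epsilon+L\|(A_n-\kappa)\psi_n\|^2\quad\text{a.e.}
\]
So $F(A_n)\approx F(\kappa)$, and then $\frac1N\tr F(A_n)\to\int F(\kappa)$ by \eqref{eq:limits}.

(3) By (1) and \eqref{eq:limits}, $\frac1N\|A_n-B_{n,m}\|_F^2\to\int|\kappa-\kappa_m|^2$ as $n\to\infty$. Apply \eqref{eq:svd} with $p=2$ and any $\epsilon_m\to0$ such that $\epsilon_m^3>\int|\kappa-\kappa_m|^2$. (Here $m$ may also be a multi-index.)
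\end{proof}

The only computation involving the entries of a Toeplitz matrix is the following one. Put $v_{\bm m}(\bm x)=v(\lceil\bm m\bm x\rceil/\bm m)$.

\begin{lemma}\label{lem:shift}
Let $f$ be a trigonometric polynomial. Then $LT_{\bm n}^{\bm m}(v,f)\approx v_{\bm m}\otimes f$ for each fixed $\bm m$. If $v$ is continuous, then also $\Delta_{\bm n}(v)T_{\bm n}(f)\approx v\otimes f$.
\end{lemma}

\begin{proof}
By linearity, take $f=e^{\ii\langle\bm k,\bm\theta\rangle}$. Then $LT_{\bm n}^{\bm m}(v,f)$ shifts indices by $\bm k$ within each $\mathcal B_{\bm h}$ and multiplies by $v(\bm h/\bm m)$, so its norm is at most $\sup|v|$. Fix $\bm x$ such that no $m_rx_r$ is an integer, which excludes a null set. Since $\bm\ell/\bm n\to\bm 0$ and $\bm q/\bm n\to\bm 1/\bm m$, for large $n$ the window $Q=Q_n(\bm x)$ does not wrap around, and both $Q$ and $Q+\bm k$ lie in $\mathcal B_{\lceil\bm m\bm x\rceil}$. The shift of $\psi_n$ agrees with $f(\bm\theta)\psi_n$ outside the symmetric difference of these two sets. Therefore
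\[
\big\|\big(LT_{\bm n}^{\bm m}(v,f)-v_{\bm m}\otimes f\big)\psi_n\big\|^2=|v_{\bm m}(\bm x)|^2\,\frac{\#\big(Q\,\triangle\,(Q+\bm k)\big)}{N(\bm\ell)}\le2\sup|v|^2\sum_{r=1}^d\frac{|k_r|}{\ell_r}\to0 .
\]
The case $v=1$, $\bm m=\bm 1$ reads $T_{\bm n}(f)\approx f$. For continuous $v$ we have $\Delta_{\bm n}(v)\approx v$, because at $\bm x\in(0,1)^d$ the residual is at most $\max_{\bm j\in Q}|v(\bm j/\bm n)-v(\bm x)|\to0$. Now multiply, using Lemma \ref{lem:rules}(1).
\end{proof}

\subsection{A criterion for bounded GLT sequences}

\begin{proposition}\label{prop:criterion}
A bounded sequence satisfies $\{A_n\}_n\sim_{GLT}\kappa$ if and only if $A_n\approx\kappa$.
\end{proposition}

\begin{proof}
\emph{If.} For continuous $v$ we have $v_{\bm m}\to v$ uniformly. So Lemmas \ref{lem:shift} and \ref{lem:rules}(3) give $\{\Delta_{\bm n}(v)T_{\bm n}(f)\}_n\sim_{LT}v\otimes f$ for every trigonometric polynomial $f$. Being essentially bounded, $\kappa$ is the $L^2$ limit of finite sums $\kappa_s=\sum_iv_{i,s}\otimes f_{i,s}$ of such products, for example its Fourier partial sums. Since $\sum_i\Delta_{\bm n}(v_{i,s})T_{\bm n}(f_{i,s})\approx\kappa_s$, these matrices form an approximating class for $\{A_n\}_n$ by Lemma \ref{lem:rules}(3). This is what Definition \ref{def:glt} requires.

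\emph{Only if.} The approximants in Definition \ref{def:glt} may be unbounded, so we temporarily allow a correction of low rank. Call a pair $(\{B_n\}_n,\xi)$, bounded or not, \emph{admissible} if for every $\epsilon>0$ and all large $n$ there is a matrix $R$ with
\[
\rank R\le\epsilon N,\qquad\int\min\big\{1,\|(B_n-R-\xi)\psi_n\|\big\}\le\epsilon .
\]
Finite sums of admissible pairs are admissible. So are limits: suppose that the pairs $(\{B_{n,m}\}_n,\xi_m)$ are admissible, $\{B_{n,m}\}_n\acs\{B_n\}_n$, and $\xi_m\to\xi$ in measure. Take $R$ as above for $B_{n,m}$, and split the $\epsilon_m$-small matrix $B_n-B_{n,m}$ as $R'+Z$. Then $\rank(R+R')\le(\epsilon+\epsilon_m)N$ and
\[
(B_n-R-R'-\xi)\psi_n=(B_{n,m}-R-\xi_m)\psi_n+Z\psi_n+(\xi_m-\xi)\psi_n .
\]
The corresponding integral is at most $\epsilon+\epsilon_m+\int\min\{1,|\xi_m-\xi|\}$, and it suffices to take $\epsilon$ small and $m$ large.

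By Lemma \ref{lem:shift}, the pair $(\{LT_{\bm n}^{\bm m}(v,f)\}_n,v_{\bm m}\otimes f)$ is admissible for trigonometric polynomials $f$. For any $g\in L^1$ we have $T_{\bm q}(g)=\int g\,uu^*$, where $u=[e^{-\ii\langle\bm j,\bm\theta\rangle}]_{\bm j=\bm 1}^{\bm q}$ and $\|u\|^2=N(\bm q)$. The triangle inequality for the trace norm thus yields
\[
\frac1N\sum_j\sigma_j\big(LT_{\bm n}^{\bm m}(v,g)\big)\le\sup|v|\int|g| .
\]
By \eqref{eq:svd} with $p=1$, approximating $f$ in $L^1$ by trigonometric polynomials produces an approximating class, so the pair is admissible for every $f\in L^1$. Next, $v_{\bm m}\to v$ at each continuity point of $v$, hence a.e., so every LT sequence is admissible with its symbol. Taking sums and one more limit, so is every GLT sequence.

It remains to remove the correction for the bounded sequence $\{A_n\}_n$. Letting $\epsilon\to0$ slowly with $n$, we find $R_n$ of rank $o(N)$ with $\|(A_n-R_n-\kappa)\psi_n\|\to0$ in measure. Let $P_n$ be the orthogonal projector onto the range of $R_n$. As $(I-P_n)R_n=0$, splitting $(A_n-\kappa)\psi_n$ along $I-P_n$ and $P_n$ gives
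\[
\|(A_n-\kappa)\psi_n\|\le\|(A_n-R_n-\kappa)\psi_n\|+\|P_nA_n\psi_n\|+|\kappa|\,\|P_n\psi_n\| .
\]
By \eqref{eq:frame}, $\int\|P_n\psi_n\|^2=\rank(R_n)/N\to0$ and $\int\|P_nA_n\psi_n\|^2\le\|A_n\|^2\rank(R_n)/N\to0$. Since $\kappa$ is finite-valued, all three terms tend to $0$ in measure.
\end{proof}

\subsection{The ADMM normal equations}

For $t\ge0$, define
\[
w(t)=\Big(\Big(\rho t+\frac\rho\delta\Big)^{-1}+\frac\delta\rho\Big)^{-1}=\frac\rho\delta\cdot\frac{1+\delta t}{2+\delta t}.
\]

\begin{theorem}[{\cite[Theorem 3.1]{PPLG}}]\label{thm:main}
Let Assumption \ref{ass} hold, and set $\tau=\rho(\xi_1+\delta^{-1})+|\kappa|^2w(\xi_2)$. Then $\tau\ge\rho/\delta>0$, the matrices $S_n$ in \eqref{eq:S} are Hermitian positive definite, and
\[
\{S_n\}_n\sim_{GLT}\tau,\qquad\{S_n\}_n\sim_\lambda\tau,\qquad\{S_n^{-1}\}_n\sim_\lambda\tau^{-1}.
\]
\end{theorem}

\begin{proof}
We have $S_n=\frac\rho\delta I+\rho J_{1,n}+D_n^*w(J_{2,n})D_n$ and $0<w<\rho/\delta$. Hence $\tau\ge\rho/\delta$, the matrix $S_n$ is Hermitian, and
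\begin{equation}\label{eq:bounds}
\frac\rho\delta I\preceq S_n\preceq\frac\rho\delta KI,\qquad K=1+\delta C+C^2 .
\end{equation}
By Proposition \ref{prop:criterion}, $D_n\approx\kappa$, $J_{1,n}\approx\xi_1$ and $J_{2,n}\approx\xi_2$, and trivially $I\approx1$. Lemma \ref{lem:rules} gives first $w(J_{2,n})\approx w(\xi_2)$ and then $S_n\approx\tau$. It also gives $S_n^{-1}\approx\tau^{-1}$, since $1/t$ is continuous on $[\rho/\delta,\rho K/\delta]$. Both distributions now follow from Lemma \ref{lem:rules}(2), and the GLT relation from Proposition \ref{prop:criterion}.
\end{proof}

\section{The Schur Complement Block Approximation}\label{sec:prec}

The block preconditioner $\tilde S_{n,m}$ of \cite[Section 3.2.1]{PPLG} is formula \eqref{eq:S} evaluated at approximations $\tilde D_{n,m}$, $\tilde J_{1,n,m}$, $\tilde J_{2,n,m}$ of the data. Its analysis \cite[Theorem 3.3]{PPLG} needs no further tools. Recall that a sequence is \emph{weakly clustered} at $1$ if, for every $\epsilon>0$, only $o(N)$ of its eigenvalues satisfy $|\lambda-1|\ge\epsilon$.

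\begin{theorem}\label{thm:prec}
Let Assumption \ref{ass} hold for the data and, for every $m$, for the approximations, all with the same constant $C$. Suppose that the symbols $\kappa_m,\xi_{1,m},\xi_{2,m}$ of the approximations converge in measure to $\kappa,\xi_1,\xi_2$, and set $\tau_m=\rho(\xi_{1,m}+\delta^{-1})+|\kappa_m|^2w(\xi_{2,m})$. Then:
\begin{itemize}
\item $\{\tilde S_{n,m}\}_n\sim_{GLT}\tau_m$, $\tau_m\to\tau$ in measure, and $\{\tilde S_{n,m}\}_n\acs\{S_n\}_n$.
\item For all $n$ and $m$, the spectrum of $\tilde S_{n,m}^{-1}S_n$ is contained in $[1/K,K]$.
\item $\{\tilde S_{n,m}^{-1}S_n\}_n\sim_\lambda\tau/\tau_m$ and, for every $\epsilon>0$,
\begin{equation}\label{eq:cluster}
\lim_{m\to\infty}\limsup_{n\to\infty}\frac1N\#\big\{j:|\lambda_j(\tilde S_{n,m}^{-1}S_n)-1|\ge\epsilon\big\}=0 .
\end{equation}
For fixed $m$, this sequence is weakly clustered at $1$ if and only if $\tau_m=\tau$ a.e.
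\end{itemize}
\end{theorem}

\begin{proof}
The proof of Theorem \ref{thm:main} shows that $\tilde S_{n,m}\approx\tau_m$, that $\{\tilde S_{n,m}\}_n\sim_{GLT}\tau_m$, and that $\tilde S_{n,m}$ obeys \eqref{eq:bounds}. The symbols $\kappa_m,\xi_{1,m},\xi_{2,m}$ are bounded by $C$ a.e., and $\tau_m$ is a fixed continuous function of them. Thus $\tau_m\to\tau$ in measure and in $L^2$, and Lemma \ref{lem:rules}(3) completes the first claim.

The matrix $\tilde S_{n,m}^{-1}S_n$ is similar to the Hermitian matrix $H_{n,m}=\tilde S_{n,m}^{-1/2}S_n\tilde S_{n,m}^{-1/2}$, whose spectrum lies in $[1/K,K]$ by \eqref{eq:bounds}. Lemma \ref{lem:rules} gives $H_{n,m}\approx\tau/\tau_m$ and the stated distribution. By \eqref{eq:limits} applied to $H_{n,m}-I$,
\[
\lim_{n\to\infty}\frac1N\sum_j\big(\lambda_j(H_{n,m})-1\big)^2=\int\Big(\frac{\tau}{\tau_m}-1\Big)^2\le\frac{\delta^2}{\rho^2}\int(\tau-\tau_m)^2 .
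\]
Chebyshev's inequality yields \eqref{eq:cluster}. As the eigenvalues are bounded, weak clustering for fixed $m$ is equivalent to the vanishing of the displayed limit.
\end{proof}

\begin{remark}
Two points left implicit in \textnormal{\cite[Theorem 3.3]{PPLG}} are spelled out here. First, the approximate Hessians are positive semi-definite, as the eigenvalue bounds in that proof require. Second, the cluster at $1$ must in general be understood as in \eqref{eq:cluster}. For example, if all data and approximations vanish except for $\tilde J_{1,n,m}=I/m$, then $\tilde S_{n,m}^{-1}S_n=(1+\delta/m)^{-1}I$, which is not clustered at $1$ for any fixed $m$.
\end{remark}

\section{Conclusions}\label{sec:concl}

We have proved from the definitions that the ADMM normal equations retain the GLT structure of the data. The reason is that all bounded GLT sequences share one family of approximate eigenvectors. Sums, products and continuous functions act on the approximate eigenvalues as they would on exact ones, and the identity $\int\psi_n\psi_n^*=I/N$ accounts for adjoints, low-rank errors and the spectral distribution. The criterion is stated for bounded sequences, which is exactly the setting of \cite{PPLG}; for the calculus of unbounded sequences we refer to \cite{GS1,GS2}.

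\end{document}
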